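\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand\cst[1]{\mathsf{#1}}
\newcommand\V{\mathcal{V}}
\newcommand\R{\mathcal{R}}
\newcommand\fv{\operatorname{fv}}
\newcommand\rk{\operatorname{rk}}
\newcommand\tp{\operatorname{top}}
\newcommand\args{\operatorname{args}}
\newcommand\emb{\sqsubseteq}
\newcommand\embs{\sqsubseteq^{*}}
\newcommand\slpo{\succ_{\mathsf{s}}}
\newcommand\slpoeq{\succeq_{\mathsf{s}}}
\newcommand\Case[1]{\par\medskip\noindent\textsc{#1}\enskip}

\title{Kruskal's Tree Theorem for Terms with Binders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

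\begin{abstract}
We extend Kruskal's tree theorem to terms with binders, modulo
$\alpha$-conversion. The embedding relation may delete a binder $\lambda x$ by
replacing $x$ with another variable. It is a well-quasi-order if the labels are
well-quasi-ordered, there are finitely many sorts, and the free variables come
from a fixed finite set. The number of bound variables is unrestricted.
Consequently, over a finite simply typed signature, the simplification orders
associated with this embedding are well founded on the closed normal terms of
each type. We also use the theorem to construct a ground path order for
optimistic $\lambda$-superposition that avoids two defects of the existing
$\lambda$LPO.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Superposition provers restrict their search with a well-founded order on terms.
In first-order logic, well-foundedness rarely needs a proof of its own. By
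Kruskal's tree theorem \cite{kruskal}, every infinite sequence of ground terms
over a finite signature contains a term that is embedded in a later one. As
Dershowitz \cite{dershowitz} observed, it follows that every order on these terms
that is compatible with contexts and has the subterm property is well founded.

For $\lambda$-terms, this principle has been missing. In their survey of
higher-order termination, Blanqui, Jouannaud, and Rubio \cite[Sect.~1]{bjr} say
of Kruskal's theorem that ``no such theorem exists in presence of a binding
construct, and it is not at all clear that such a theorem may exist.''
Higher-order orders are justified instead by computability arguments
\cite{horpo} or by encodings into first-order terms. Bentkamp, Blanchette, and
Hetzenberger \cite{bbh} follow the second route to obtain $\lambda$KBO and
$\lambda$LPO, their versions of the Knuth--Bendix order and the lexicographic
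path order (LPO) for optimistic $\lambda$-superposition \cite{bbhw}. Their
encoding turns De Bruijn indices into symbols and thereby forgets what the
indices refer to. We will see that, as a result, $\lambda$LPO is not in general
compatible with contexts that contain binders.

In this article, we prove a tree theorem that respects binding. We add one rule
to the usual embedding relation:
\[
  \lambda x.\,t \;\longrightarrow\; t\{x\mapsto y\}
  \qquad\text{for any variable $y$ of the same sort as $x$.}
\]
The rule may be applied anywhere in a term, and $y$ may be bound further out.
Our main result (Theorem~\ref{thm:main}) states that this relation is a
well-quasi-order, assuming well-quasi-ordered labels, finitely many sorts, and a
fixed finite set of free variables. Neither the arities nor the number of
variables in scope need to be bounded. Kruskal's theorem is the special case
without variables and binders.

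The difficulty is that a term with binders can describe an arbitrary graph,
with one bound variable per vertex. Indeed, the theorem becomes false if the new
rule is forbidden to merge two variables (Sect.~\ref{sec:embedding}). The
classical proof by Nash-Williams \cite{nash-williams} fails in two places.
Passing to the body of an abstraction creates ever more free variables, and
embeddings of different arguments can disagree about a variable that they share.
We solve the first problem by giving variables ordinal ranks. For the second, we
show that along an ultrafilter, all but finitely many variables of the larger
terms can be avoided (Sect.~\ref{sec:theorem}).

The theorem has three consequences for term orders. First, Dershowitz's
principle holds for $\eta$-long $\beta$-normal terms over a finite simply typed
signature, one type at a time, if the subterm property for abstractions is read
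as $u \succ u\>y$ for a bound variable~$y$. Second, in the same setting, every
infinite sequence of nonground terms of one type contains two terms that are
comparable in all such orders, provided that there are finitely many unknowns
and their functional arguments are bound variables
(Sect.~\ref{sec:simplification}). Third, we can define a total path order on
ground terms that compares bound variables by scope (Sect.~\ref{sec:lpo}). It is
compatible with contexts. It also avoids a separate defect in the treatment of
parameters, which can make both orders of Bentkamp et al.\ fail to be well
founded (Sect.~\ref{sec:examples}).

Several earlier results concern embeddings with variables. Leuschel
\cite{leuschel} refines the embedding of first-order terms to take logical
variables into account. Problem~48 of the RTA list \cite{rta} is about strings
of variables, with a renaming applied to the embedded string. Moser and Schett
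\cite{moser-schett} treat acyclic term graphs, and Genest, Muscholl, and Wu
\cite{gmw} treat data trees subject to structural bounds. Huczynska and
Ru\v{s}kuc \cite{hr} study graph orders in which vertices may be merged. None of
these involves binders. Klyuchnikov's embedding \cite{klyuchnikov} does track
bound variables, and his well-quasi-order result is about the expressions that
his supercompiler generates. Asada and Kobayashi \cite{ak17,ak18} study a
different relation, which compares $\lambda$-definable functions pointwise
through the first-order trees they compute. They prove that it is a
well-quasi-order up to type order~2, and prove a variant at order~3. To our
knowledge, ours is the first tree theorem for an embedding that respects binding
and allows arbitrarily many variables in scope.

\section{Preliminaries}
\label{sec:preliminaries}

We write $\bar t$ for a finite list $(t_1,\dots,t_n)$ and identify a list of
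length one with its member.

\subsection{Orders}

A \emph{well-quasi-order} (wqo) is a reflexive and transitive relation $\le$
such that every infinite sequence $a_0,a_1,\dots$ has indices $k<l$ with
$a_k\le a_l$. We use three standard facts: Every well-order is a wqo, every
infinite sequence in a wqo has an infinite ascending subsequence, and an
intersection of finitely many wqos is a wqo. The reflexive closure of $\succ$ is
denoted by $\succeq$.

Given a relation $\emb$, we write $(s_1,\dots,s_m)\embs(t_1,\dots,t_n)$ if there
are $j_1<\dots<j_m$ with $s_i\emb t_{j_i}$ for every $i$.

\subsection{Terms}

We fix a set $\Sigma$ of \emph{labels} with a wqo $\le$, a finite set of
\emph{sorts}, and a set $\V$ of \emph{variables}, with infinitely many of each
sort. A \emph{head} is a label or a variable. We extend $\le$ to heads by making
each variable comparable only with itself.

\begin{defi}
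A \emph{term} is either an \emph{application} $h(\bar t)$, where $h$ is a head
and $\bar t$ is a possibly empty list of terms, or an \emph{abstraction}
$\lambda^{f}x.\,t$, where $f\in\Sigma$, $x\in\V$, and $t$ is a term. Terms that
differ only in the names of bound variables, with sorts preserved, are
identified.
\end{defi}

We write $h$ for $h()$ and omit the label of a $\lambda$ when it is irrelevant.
The set of free variables of $t$ is $\fv(t)$. The size $|t|$ is the number of
heads and $\lambda$s in $t$. Both notations extend to lists, by union and sum.

A \emph{renaming} is a sort-preserving map $\sigma:\V\to\V$. \emph{It need not
be injective.} Its capture-avoiding application to a term or list is written
$t\sigma$, so that $t\sigma\sigma'$ applies $\sigma$ first. Renamings preserve
size. The renaming $\sigma[x\mapsto y]$ sends $x$ to $y$ and otherwise agrees
with $\sigma$. If $\sigma$ is the identity, we write $\{x\mapsto y\}$. The
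\emph{restriction} of $\sigma$ to a set $E$ agrees with $\sigma$ on $E$ and is
the identity elsewhere. We say that $\sigma$ \emph{moves} $x$ if
$\sigma(x)\ne x$.

\subsection{Ultrafilters}

We fix a nonprincipal ultrafilter on $\mathbb N$. A property holds \emph{for
most} $l$ if the set of indices $l$ satisfying it belongs to the ultrafilter.
A property that fails only finitely often holds for most $l$. The properties
that hold for most $l$ are closed under finite conjunctions. Of finitely many
exhaustive alternatives, one holds for most~$l$.

\begin{lem}
\label{lem:labels}
If $f_l\in\Sigma$ for most $l$, then for most $k$, we have $f_k\le f_l$ for
most $l$.
\end{lem}

\begin{proof}
Otherwise, for most $k$, we have $f_k\not\le f_l$ for most $l$. We can then
choose $k_0<k_1<\cdots$ successively so that $f_{k_i}\not\le f_{k_j}$ whenever
$i<j$. This is impossible in a wqo.
\end{proof}

\section{The Embedding Relation}
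\label{sec:embedding}

\begin{defi}
\label{def:embedding}
The \emph{embedding} $\emb$ is the least relation on terms closed under these
rules:
\begin{enumerate}
\item[(E1)] $g(\bar s)\emb h(\bar t)$ if $g\le h$ and $\bar s\embs\bar t$;
\item[(E2)] $\lambda^{f}x.\,s\emb\lambda^{g}x.\,t$ if $f\le g$ and $s\emb t$;
\item[(E3)] $s\emb h(\bar t)$ if $s\emb t_i$ for some $i$;
\item[(E4)] $s\emb\lambda^{g}x.\,t$ if $s\emb t\{x\mapsto y\}$ for some variable
  $y$ of the same sort as $x$.
\end{enumerate}
\end{defi}

\begin{lem}
\label{lem:stable}
If $s\emb t$, then $s\sigma\emb t\sigma$ for every renaming $\sigma$.
\end{lem}

\begin{proof}
By induction on $|t|$. Rules (E1) and (E3) are immediate. For (E2), apply the
induction hypothesis with $\sigma[x\mapsto z]$, where $z$ is free in neither
$s\sigma$ nor $t\sigma$. For (E4), let $t=\lambda x.\,t'$. The induction
hypothesis gives $s\sigma\emb t'\sigma[x\mapsto\sigma(y)]$, so (E4) applies with
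the variable $\sigma(y)$.
\end{proof}

In particular, the common bound variable in (E2) can be taken to be any variable
of the right sort that is free in neither abstraction.

\begin{lem}
\label{lem:quasi-order}
The relation $\emb$ is reflexive and transitive.
\end{lem}

\begin{proof}
Reflexivity follows from (E1) and (E2). Let $r\emb s\emb t$. We prove $r\emb t$
by induction on $|t|$. If $s\emb t$ holds by (E3) or (E4), the induction
hypothesis and the same rule apply. Otherwise, it holds by (E1) or (E2), and we
use the induction hypothesis and the rule that derived $r\emb s$. When that rule
is (E4), we have $s=\lambda x.\,s'$, $t=\lambda x.\,t'$, and
$r\emb s'\{x\mapsto y\}\emb t'\{x\mapsto y\}$ by Lemma~\ref{lem:stable}.
\end{proof}

An embedding of a small term depends on only a few variables of the large term.

\begin{defi}
Let $\bar s\embs\bar t\sigma$. A \emph{support} of this embedding is a set
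$E\subseteq\fv(\bar t)$ such that $|E|\le|\bar s|$,
$\sigma(E)\subseteq\fv(\bar s)$, and $\bar s\embs\bar t\sigma'$ for every
renaming $\sigma'$ that agrees with $\sigma$ on $E$.
\end{defi}

\begin{lem}
\label{lem:support}
Every embedding $\bar s\embs\bar t\sigma$ has a support.
\end{lem}

\begin{proof}
For lists, we can take the union of supports for the matched members. It thus
suffices to treat $s\emb t\sigma$, by induction on $|t|$. For (E3), we keep the
support given by the induction hypothesis. For (E1), we take a support for the
argument lists and add the head of $t$ if it is a variable. Now let
$t=\lambda x.\,t'$.

\Case{Rule (E4):} We have $s\emb t'\sigma[x\mapsto y]$, with a support $E'$.
Let $E=E'\setminus\{x\}$. If $\sigma'$ agrees with $\sigma$ on $E$, then
$s\emb t'\sigma'[x\mapsto y]$, and hence $s\emb t\sigma'$.

\Case{Rule (E2):} We have $s=\lambda z.\,s'$ and $s'\emb t'\sigma[x\mapsto z]$,
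with $z\notin\fv(t\sigma)$ and a support $E'$. Let $E=E'\setminus\{x\}$. Then
$\sigma(E)\subseteq\fv(s')\setminus\{z\}=\fv(s)$. Suppose that $\sigma'$ agrees
with $\sigma$ on $E$. Choose $z'$ of the sort of $z$ that is free in neither $s$
nor $t\sigma'$, and let $\nu$ exchange $z$ and $z'$. The renaming
$\sigma'[x\mapsto z']$ followed by $\nu$ agrees with $\sigma[x\mapsto z]$ on
$E'$. Hence $s'\emb t'\sigma'[x\mapsto z']\nu$. By Lemma~\ref{lem:stable},
$s'\nu\emb t'\sigma'[x\mapsto z']$. Since $s=\lambda z'.\,s'\nu$, rule (E2)
yields $s\emb t\sigma'$.
\end{proof}

One might prefer to delete a binder only by substituting a constant or a fresh
variable. That relation is too small.

\begin{prop}
\label{prop:antichain}
Suppose that $\Sigma$ has incomparable labels $\cst e$ and $\cst f$. Modify
\textup{(E4)} so that $y$ must be a label or a variable that is not free in
$\lambda x.\,t$. Then the closed terms
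\[
  c_n=\lambda x_1\ldots\lambda x_n.\;
  \cst f\bigl(\cst e(x_1,x_2),\dots,\cst e(x_{n-1},x_n),\cst e(x_n,x_1)\bigr)
  \qquad(n\ge2)
\]
are pairwise incomparable.
\end{prop}

\begin{proof}
Let $b_n$ be the $\lambda$-free body of $c_n$. Read from its conclusion, a
derivation embedding $c_m$ in $c_n$ first removes the $n$ binders on the right.
By then, all binders on the left must have been removed as well. Each $x_j$ on
the right has been replaced by a label or by a variable that differs from the
earlier replacements. Thus $b_m$ is embedded in $b_n\sigma$ for a map $\sigma$
that never sends two variables to the same variable. Each argument
$\cst e(x_i,x_{i'})$ of $b_m$ must then equal an argument of $b_n\sigma$. So the
directed cycle of length $m$ is isomorphic to a subgraph of the directed cycle
of length $n$, which forces $m=n$.
\end{proof}

With the unmodified rule, $c_m\emb c_n$ holds for $m\le n$: We replace
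$x_{m+1},\dots,x_n$ by $x_1$ and drop the surplus arguments.

\section{The Tree Theorem}
\label{sec:theorem}

\begin{thm}
\label{thm:main}
Assume well-quasi-ordered labels and finitely many sorts. Let $X$ be a finite
set of variables.
\begin{enumerate}
\item The relation $\emb$ is a wqo on the terms whose free variables belong to
  $X$.
\item For every infinite sequence $s_0,s_1,\dots$ of terms with arbitrary free
  variables, there are $k<l$ and a renaming $\sigma$ that fixes every variable
  in $X\cup\fv(s_k)$ such that $s_k\emb s_l\sigma$.
\end{enumerate}
\end{thm}

The first claim follows from the second and Lemma~\ref{lem:quasi-order}. To
prove the second, we strengthen it until it is preserved under opening a binder.

\subsection{Queries}

A derivation of $s\emb t$ involves only finitely many variables, so adding
variables to $\V$ does not change $\emb$ on the existing terms. We may therefore
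assume that each variable $x$ has a \emph{rank} $\rk(x)$, which is a nonzero
countable ordinal, and that there are uncountably many variables of each sort
and each such rank.

\begin{defi}
A \emph{query} is a triple $\pi=(s,F,d)$, where $s$ is a term,
$F\supseteq\fv(s)$ is a finite set of variables, and $d$ assigns an ordinal
$d(x)<\rk(x)$ to each $x\in\fv(s)$. A renaming $\sigma$ is \emph{allowed} by
$\pi$ if every variable $x$ that it moves satisfies
\[
  x\notin F,\qquad \sigma(x)\in\fv(s),\qquad \rk(x)>d(\sigma(x)).
\]
A term $t$ \emph{answers} $\pi$ if $s\emb t\sigma$ for some allowed $\sigma$. An
infinite sequence of queries $\pi_l=(s_l,F_l,d_l)$ is \emph{bad} if there are no
$k<l$ such that $s_l$ answers $\pi_k$.
\end{defi}

Informally, the variables in $F$ are frozen, and any other variable of rank
above $d(y)$ may stand in for $y$. Every restriction of an allowed renaming is
allowed.

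\begin{prop}
\label{prop:no-bad}
There is no bad sequence of queries.
\end{prop}

Theorem~\ref{thm:main} follows by taking $F_l=X\cup\fv(s_l)$ and $d_l=0$. The
rest of this section proves the proposition.

Suppose that a bad sequence exists. Following Nash-Williams, we choose queries
$\pi_l=(s_l,F_l,d_l)$ successively so that $\pi_0,\dots,\pi_l$ begins some bad
sequence and $|s_l|$ is as small as possible. The resulting sequence is bad. It
remains fixed from now on, and it has the following property:
\begin{itemize}
\item[(M)] If a bad sequence has the terms $w_0,w_1,\dots$ and $|w_0|<|s_m|$,
  then some $w_j$ answers some $\pi_k$ with $k<m$.
\end{itemize}
Otherwise, prefixing that sequence with $\pi_0,\dots,\pi_{m-1}$ would contradict
the choice of $\pi_m$.

\subsection{Abstractions}

\begin{lem}
\label{lem:abstractions}
Only finitely many $s_l$ are abstractions.
\end{lem}

\begin{proof}
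Otherwise, there is an infinite set $I$ of indices at which the $s_l$ are
abstractions with ascending labels and bound variables of a common sort. Let
$\gamma$ be a countable upper bound on the ranks in the countable set
$\bigcup_l F_l$. Let $z$ be a variable of the common sort and of rank
$\gamma+1$. For $l\in I$, write $s_l=\lambda^{f_l}z.\,u_l$ and let
$\pi'_l=(u_l,F_l\cup\{z\},d'_l)$, where $d'_l$ extends $d_l$ by $d'_l(z)=\gamma$
if $z\in\fv(u_l)$.

The sequence $(\pi'_l)_{l\in I}$ is bad. Indeed, suppose that
$u_k\emb u_l\sigma$ with $k<l$ and $\sigma$ allowed by $\pi'_k$. We may restrict
$\sigma$ to $\fv(u_l)$. It fixes $z$. It sends no other variable to $z$, because
the variables of $\fv(s_l)$ have rank at most $\gamma$. Hence $\sigma$ is
allowed by $\pi_k$, and $s_l\sigma=\lambda^{f_l}z.\,u_l\sigma$. By (E2), $s_l$
answers $\pi_k$, which is impossible.

By (M) with $m=\min I$, some $u_l$ answers some $\pi_k$ with $k<m\le l$. But
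$s_k\emb u_l\sigma$ implies $s_k\emb s_l\sigma$, by (E4) with the variable
$\sigma(z)$. Again $s_l$ answers $\pi_k$, a contradiction.
\end{proof}

We write $s_l=h_l(\bar t_l)$ when $s_l$ is an application. For the finitely many
other indices, we let $\bar t_l$ be empty.

\subsection{Threads}

Consider infinite sequences $p=(p_l)_l$ of variables of a single sort. Call two
of them equivalent if they agree for most $l$. We choose one representative from
each class, taking a constant sequence when the class has one, and call the
representatives \emph{threads}. A nonconstant thread is \emph{moving}. For a
finite set $P$ of threads, let $P_l=\{p_l\mid p\in P\}$.

Since there are finitely many sorts, every sequence of variables agrees with a
thread for most~$l$. By enumerating the sets $E_l$ below, we obtain:
\begin{itemize}
\item[(T)] If $E_0,E_1,\dots$ are sets of variables of bounded finite size,
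  there is a finite set $Q$ of threads with $E_l\subseteq Q_l$ for most $l$.
\end{itemize}

The \emph{limit rank} $\rho(p)$ of a thread is the least ordinal $\rho$ such
that $\rk(p_l)\le\rho$ for most $l$. It is countable and nonzero. For each
$\delta<\rho(p)$, we have $\rk(p_l)>\delta$ for most $l$.

From here on, $P$ and $Q$, possibly decorated, denote finite sets of threads.

\begin{defi}
An index $l>k$ is \emph{generic for} $(P,k)$ if the variables $p_l$ for $p\in P$
are pairwise distinct and every moving $p\in P$ meets these conditions:
\begin{enumerate}
\item $p_l\notin F_0\cup\dots\cup F_k$;
\item $\rk(p_l)\le\rho(p)$;
\item $\rk(p_l)>\delta$ for every $\delta<\rho(p)$ that is a value of one of
  $d_0,\dots,d_k$.
\end{enumerate}
\end{defi}

These are finitely many conditions, each true for most $l$. Thus, most $l$ are
generic for $(P,k)$.

\begin{defi}
The set $\R_{l,k}(P,Q)$ consists of the renamings $\sigma$ such that
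\begin{enumerate}
\item[(R1)] $\sigma(p_l)=p_k$ for every $p\in P$;
\item[(R2)] every $x\notin P_l$ moved by $\sigma$ satisfies
  $x\notin F_k\cup Q_l$, $\sigma(x)\in\fv(s_k)$, and $\rk(x)>d_k(\sigma(x))$.
\end{enumerate}
A list $\bar v$ \emph{covers} a list $\bar u$ \emph{in} a set $\R$ of renamings
if $\bar u\embs\bar v\sigma$ for some $\sigma\in\R$.
\end{defi}

The threads in $P$ have prescribed images, and the remaining threads in $Q$ must
be left alone. Enlarging $Q$ shrinks $\R_{l,k}(P,Q)$. The set is nonempty for
every $l$ that is generic for $(P,k)$. The next lemma combines two embeddings,
provided that the second leaves the support of the first alone.

\begin{lem}
\label{lem:glue}
Let $\fv(\bar u)\cup\fv(\bar u')\subseteq\fv(s_k)$ and $Q\subseteq Q'$. Suppose
that $\bar u\embs\bar v\sigma$ with $\sigma\in\R_{l,k}(P,Q)$ and a support
$E\subseteq Q'_l$. Suppose that $\bar v'$ covers $\bar u'$ in $\R_{l,k}(P,Q')$.
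Then the concatenation $\bar v\bar v'$ covers $\bar u\bar u'$ in
$\R_{l,k}(P,Q)$.
\end{lem}

\begin{proof}
Let $\bar u'\embs\bar v'\sigma'$ with $\sigma'\in\R_{l,k}(P,Q')$ and a support
$E'$. We claim that $\sigma$ and $\sigma'$ agree on every $x\in E\cap E'$. If
$x\in P_l$, this follows from (R1). Otherwise, $\sigma'$ fixes $x$ because
$x\in Q'_l$. Since $x\in E'$, we get
$x=\sigma'(x)\in\fv(\bar u')\subseteq F_k$. So $\sigma$ fixes $x$ as well.

Let $\tau$ agree with $\sigma$ on $E$ and with $\sigma'$ elsewhere. It belongs
to $\R_{l,k}(P,Q)$, because (R1) and (R2) constrain each variable separately. It
agrees with $\sigma'$ on $E'$, so it realizes both embeddings.
\end{proof}

\subsection{Argument Lists}

\begin{defi}
A \emph{segment} $S$ selects, for each $l$, a possibly empty interval of
positions in $\bar t_l$. We write $S_l$ for the list at these positions. The
segment is \emph{single} if $S_l$ has length one for most $l$. It is
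\emph{$P$-robust} if
\[
  \text{for most $k$, for every $Q$, for most $l$,\quad
  $S_l$ covers $S_k$ in $\R_{l,k}(P,Q)$.}
\]
It is \emph{robust} if it is $P$-robust for some $P$.
\end{defi}

Robustness depends only on $S_l$ for most $l$. The empty segment is robust. Our
goal is to show that all segments are.

\begin{lem}
\label{lem:enlarge}
If $S$ is $P$-robust and $P\subseteq P'$, then $S$ is $P'$-robust.
\end{lem}

\begin{proof}
Take $k$ as in the definition of $P$-robustness, and let $Q$ be given. Most $l$
are generic for $(P',k)$ and admit a $\sigma\in\R_{l,k}(P,Q\cup P')$ with
$S_k\embs S_l\sigma$. Let $E$ be a support, and let $p\in P'\setminus P$. By
(R2), $\sigma$ fixes $p_l$. If $p$ is constant, this is what (R1) demands. If
$p$ is moving, then $\sigma(p_l)=p_l\notin F_k$, so $p_l\notin E$, and we may
redefine $\sigma(p_l)=p_k$. The resulting renaming lies in $\R_{l,k}(P',Q)$.
\end{proof}

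\begin{lem}
\label{lem:concat}
If $S'$ and $S''$ are robust and $S_l=S'_lS''_l$ for most $l$, then $S$ is
robust.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:enlarge}, both segments are $P$-robust for a common $P$. Take
$k$ as in the definition for both, with $S_k=S'_kS''_k$, and let $Q$ be given.
For most $l$, $S'_l$ covers $S'_k$ in $\R_{l,k}(P,Q)$, with a support $E_l$ of
size at most $|s_k|$. By (T), there is a $Q'\supseteq Q$ with
$E_l\subseteq Q'_l$ for most $l$. For most $l$, $S''_l$ covers $S''_k$ in
$\R_{l,k}(P,Q')$. Now Lemma~\ref{lem:glue} applies.
\end{proof}

We call a segment \emph{critical} if it is not robust and, in addition, either
it is single or all single segments are robust. If some segment is not robust,
then some segment is critical. The next lemma traces the failure of a critical
segment to one term.

\begin{lem}
\label{lem:step}
Let $S$ be critical, and let $P$ be given. For most $k$, there are a member $u$
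of $S_k$, a set $Q$, and a critical segment $S'$ contained in $S$ at every index
such that, for most $l$, no member of $S'_l$ covers $u$ in $\R_{l,k}(P,Q)$.
\end{lem}

\begin{proof}
Since $S$ is not $P$-robust, for most $k$ there is a $Q^0$ such that, for most
$l$, $S_l$ does not cover $S_k$ in $\R_{l,k}(P,Q^0)$. Fix such $k$ and $Q^0$.

\Case{Case 1:} $S$ is single. We may assume that $S_k$ consists of one term $u$.
Take $S'=S$ and $Q=Q^0$.

\Case{Case 2:} All single segments are robust. Let $S_k=(u_1,\dots,u_n)$. Call
$i\in\{0,\dots,n\}$ \emph{reachable} if there is a robust segment $A$ such that,
for most $l$, $A_l$ is an initial interval of $S_l$ and covers $(u_1,\dots,u_i)$
in $\R_{l,k}(P,Q^0)$. The empty segment shows that $0$ is reachable. By the
choice of $Q^0$, $n$ is not. Hence some $i<n$ is reachable, say by $A$, while
$i+1$ is not.

The embeddings into $A_l$ have supports $E_l$ of size at most $|s_k|$. By (T),
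choose $Q\supseteq Q^0$ with $E_l\subseteq Q_l$ for most $l$. Put $u=u_{i+1}$.
Let $S'_l$ be the longest interval of $S_l$ that starts immediately after $A_l$
and has no member covering $u$ in $\R_{l,k}(P,Q)$. If $A_l$ is not an initial
interval of $S_l$, let $S'_l$ be empty.

It remains to show that $S'$ is not robust. Suppose that it is. By
Lemma~\ref{lem:concat}, so is the concatenation $AS'$. Since $S$ is not robust,
$A_lS'_l$ is followed in $S_l$ by another member $v_l$ for most $l$. By
maximality of $S'_l$, this member covers $u$ in $\R_{l,k}(P,Q)$. The $v_l$ form
a single segment, which is robust. So the lists $A_lS'_lv_l$ form a robust
segment. By Lemma~\ref{lem:glue}, they cover $(u_1,\dots,u_{i+1})$ in
$\R_{l,k}(P,Q^0)$ for most $l$. Thus $i+1$ is reachable, a contradiction.
\end{proof}

We now iterate this lemma. Each step contributes finitely many threads. By
replacing every moving thread with one new variable, we turn the successive
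failures into a bad sequence that violates (M).

\begin{lem}
\label{lem:robust}
Every segment is robust.
\end{lem}

\begin{proof}
Otherwise, let $S^0$ be critical, and let $P^0=\emptyset$. Given $S^j$ and
$P^j$, apply Lemma~\ref{lem:step} to obtain an index $k_j$, a member $u_j$ of
$S^j_{k_j}$, a set $Q$, and a critical segment $S^{j+1}$ contained in $S^j$. Put
$P^{j+1}=P^j\cup Q$. Let $L_j$ be the set of all $l$ such that no member of
$S^{j+1}_l$ covers $u_j$ in $\R_{l,k_j}(P^j,P^{j+1})$. Most $l$ belong to $L_j$.

Since the lemma applies to most indices, we can arrange for each $j>0$ that
$k_j$ lies in $L_0\cap\dots\cap L_{j-1}$ and is generic for $(P^j,k_{j-1})$. For
$i<j$, the term $u_j$ is a member of $S^{i+1}_{k_j}$. Hence
\begin{equation}
\label{eq:fail}
  \text{$u_j$ does not cover $u_i$ in $\R_{k_j,k_i}(P^i,P^{i+1})$
  whenever $i<j$.}
\end{equation}

We associate a variable $\hat p$ with each thread $p$ in the countable set
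$\bigcup_jP^j$. If $p$ is constant, $\hat p$ is its value. For the moving
threads, we choose distinct variables $\hat p$ of the sort of $p$ and of rank
$\rho(p)$ that occur neither in any $F_l$ nor in any of these countably many
threads. We call the latter variables \emph{new}.

Let $\alpha_j$ be the involution of $\V$ that exchanges $p_{k_j}$ and $\hat p$
for every moving $p\in P^j$. By genericity, it is well defined, and
$\alpha_j(p_{k_j})=\hat p$ holds for every $p\in P^j$, including the constant
threads. Each $x\in\fv(u_j)$ has these properties:
\begin{enumerate}
\item[(A1)] $\alpha_j(x)$ is either $x$ or new, and
  $\rk(x)\le\rk(\alpha_j(x))$.
\item[(A2)] Let $j=0$ or $k\le k_{j-1}$, and let $\delta$ be a value of $d_k$.
  If $\alpha_j(x)\notin F_k$ and $\rk(\alpha_j(x))>\delta$, then $x\notin F_k$
  and $\rk(x)>\delta$.
\end{enumerate}
Both are trivial if $\alpha_j(x)=x$. Otherwise, $j>0$ and $x=p_{k_j}$ for a
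moving $p\in P^j$, and both follow from genericity.

Define $\pi'_j=(w_j,F'_j,d'_j)$ by
\[
  w_j=u_j\alpha_j,\qquad
  F'_j=F_{k_j}\cup\{\hat p\mid p\in P^{j+1}\},\qquad
  d'_j(\alpha_j(x))=d_{k_j}(x)\quad\text{for $x\in\fv(u_j)$.}
\]
By (A1), this is a query. Since $|w_0|<|s_{k_0}|$, the following two claims
contradict (M).

\Case{Claim 1:} \emph{No $w_j$ answers a query $\pi_k$ with $k<k_0$.}

Suppose that $s_k\emb u_j\alpha_j\sigma$ with $\sigma$ allowed by $\pi_k$. Let
$\tau$ be the restriction of $x\mapsto\sigma(\alpha_j(x))$ to a support
$E\subseteq\fv(u_j)$. Then $s_k\emb u_j\tau$.

Let $\tau$ move $x$, and put $x'=\alpha_j(x)$. We have
$\sigma(x')=\tau(x)\in\fv(s_k)$. This variable is neither $x$ nor new, so it
differs from $x'$ by (A1). Thus $\sigma$ moves $x'$, which gives $x'\notin F_k$
and $\rk(x')>d_k(\tau(x))$. By (A2), the same holds for $x$. Hence $\tau$ is
allowed by $\pi_k$. Since $u_j$ is an argument of $s_{k_j}$, rule (E3) shows
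that $s_{k_j}$ answers $\pi_k$, a contradiction.

\Case{Claim 2:} \emph{The sequence $\pi'_0,\pi'_1,\dots$ is bad.}

Suppose that $w_i\emb w_j\sigma$ with $i<j$ and $\sigma$ allowed by $\pi'_i$. By
Lemma~\ref{lem:stable}, $u_i\emb u_j\alpha_j\sigma\alpha_i$. Let
$E\subseteq\fv(u_j)$ be a support, and let $\tau$ be the restriction of
$x\mapsto\alpha_i(\sigma(\alpha_j(x)))$ to $E\cup P^i_{k_j}$. Then
$u_i\emb u_j\tau$. We show that $\tau\in\R_{k_j,k_i}(P^i,P^{i+1})$, which
contradicts \eqref{eq:fail}.

For (R1), let $p\in P^i$. The renaming $\alpha_j$ sends $p_{k_j}$ to $\hat p$,
which $\sigma$ fixes because $\hat p\in F'_i$, and $\alpha_i$ sends $\hat p$ to
$p_{k_i}$.

For (R2), let $\tau$ move $x\notin P^i_{k_j}$. Then $x\in E$, so
$\tau(x)\in\fv(u_i)\subseteq\fv(s_{k_i})$. Put $x'=\alpha_j(x)$, so that
$\sigma(x')=\alpha_i(\tau(x))$. We first show that $\sigma$ moves $x'$.
Otherwise, $\alpha_j(x)=\alpha_i(\tau(x))$. If this variable is not new, (A1)
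gives $x=\tau(x)$. If it is new, it is $\hat p$ for some $p\in P^i$, because it
is the image under $\alpha_i$ of a free variable of $u_i$, and then
$x=p_{k_j}$. Both cases contradict the choice of $x$.

Since $\sigma$ is allowed by $\pi'_i$, it follows that $x'\notin F'_i$ and
$\rk(x')>d'_i(\sigma(x'))=d_{k_i}(\tau(x))$. By (A2) with $k=k_i$, we obtain
$x\notin F_{k_i}$ and $\rk(x)>d_{k_i}(\tau(x))$. Finally, if $x=p_{k_j}$ for
some $p\in P^{i+1}\subseteq P^j$, we would have $x'=\hat p\in F'_i$. Hence
$x\notin P^{i+1}_{k_j}$, and (R2) holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:no-bad}]
By Lemma~\ref{lem:robust}, the segment of the entire lists $\bar t_l$ is
$P$-robust for some $P$. By Lemma~\ref{lem:abstractions}, either $h_l$ is a
label for most $l$ or there is a thread $q$ with $h_l=q_l$ for most $l$. In the
second case, we may assume $q\in P$ by Lemma~\ref{lem:enlarge}.

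We compare the heads using Lemma~\ref{lem:labels} in the first case and (R1) in
the second. Rule (E1) then shows that for most $k$, for most $l$, $s_l$ covers
$s_k$ in $\R_{l,k}(P,\emptyset)$. Choose such a $k$ with $\rk(p_k)\le\rho(p)$
for all $p\in P$, and then such an $l$ that is generic for $(P,k)$. Let
$s_k\emb s_l\sigma$ with $\sigma\in\R_{l,k}(P,\emptyset)$, and let $\tau$ be the
restriction of $\sigma$ to a support.

We check that $\tau$ is allowed by $\pi_k$. Let $\tau$ move $x$, so that
$\tau(x)\in\fv(s_k)$. If $x\notin P_l$, the other two conditions follow from
(R2). If $x=p_l$ with $p\in P$, then $\tau(x)=p_k\ne p_l$, so $p$ is moving.
Since $d_k(p_k)<\rk(p_k)\le\rho(p)$, genericity gives $x\notin F_k$ and
$\rk(x)>d_k(p_k)$. Thus $s_l$ answers $\pi_k$, although the sequence is bad.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Simplification Orders}
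\label{sec:simplification}

In this section, we fix a finite signature of simply typed symbols, of
arbitrary order. We also fix a finite set $T$ of types that contains the types
of the symbols and that contains $\tau$ and $\upsilon$ whenever it contains
$\tau\to\upsilon$. Any given type belongs to such a set. We take infinitely many
variables of each type in $T$ and arrange them all in one sequence
$v_0<v_1<\cdots$.

A \emph{typed term} is a simply typed $\eta$-long $\beta$-normal form whose type
and whose free variables' types belong to $T$. By induction, the same then holds
for all its subterms. We view typed terms as terms in the sense of
Sect.~\ref{sec:preliminaries}. The sorts are the types in $T$, and each
$\lambda$ is labeled with the type of the whole abstraction. The finitely many
labels are ordered by equality.

\subsection{The Ground Level}

Free variables in typed terms stand for variables bound by a surrounding
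context. They correspond to the leaking De Bruijn indices of Bentkamp et al.\
and are never instantiated by compound terms.

\begin{defi}
\label{def:simplification}
A \emph{$\lambda$-simplification order} is a strict partial order $\succ$ on
typed terms such that the following hold whenever all terms involved are typed
terms:
\begin{enumerate}
\item[(S1)] $t\succ s$ implies $h(\bar u,t,\bar w)\succ h(\bar u,s,\bar w)$;
\item[(S2)] $t\succ s$ implies $\lambda x.\,t\succ\lambda x.\,s$ if $s$ and $t$
  have the same type and $x$ is greater than all their other free variables;
\item[(S3)] $h(\bar t)\succ t_i$ for every $i$;
\item[(S4)] $\lambda x.\,t\succ t\{x\mapsto y\}$ for every variable $y$ of the
  type of $x$.
\end{enumerate}
\end{defi}

The side condition in (S2) lets an order distinguish inner from outer variables.
Condition (S4) says that $u\succ u\>y$. It is the analogue, for variables, of
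the requirement $u\succ u\>\cst{diff}(s,t)$ that optimistic
$\lambda$-superposition imposes for its extensionality Skolem symbol
$\cst{diff}$.

\begin{lem}
\label{lem:contains}
Let $\succ$ be a $\lambda$-simplification order. If $s\emb t$ for typed terms
$s,t$, then $t\succeq s$.
\end{lem}

\begin{proof}
By induction on $|t|$. For (E1), the heads are equal. The argument lists
therefore have equal lengths and are matched position by position, so (S1) and
transitivity apply. For (E2), the labels show that the bodies have the same
type. We choose the bound variable large enough and apply (S2). Rules (E3) and
(E4) follow from (S3) and (S4).
\end{proof}

\begin{thm}
\label{thm:dershowitz}
Over a finite signature and a finite set $T$ of types, every
$\lambda$-simplification order is well founded on the typed terms with free
variables in a given finite set. Its reflexive closure is even a wqo on them.
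\end{thm}

\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:contains}, every infinite sequence
has $k<l$ with $t_l\succeq t_k$. A descending chain would also have
$t_k\succ t_l$.
\end{proof}

\subsection{The Nonground Level}

We add a finite set of \emph{unknowns} $Y$ with types in $T$. They may occur as
heads. A \emph{grounding substitution} $\theta$ replaces them by closed typed
terms without unknowns, after which the result is normalized. We call a term
\emph{plain} if every functional argument of an unknown is the $\eta$-long form
of a variable. Nonfunctional arguments are unrestricted, and unknowns may be
nested. Plain terms include Miller's patterns \cite{miller} and the terms whose
unknowns take only nonfunctional arguments.

\begin{thm}
\label{thm:nonground}
Let $t_0,t_1,\dots$ be plain terms with types in $T$, over finitely many symbols
and unknowns and without other free variables. There are $k<l$ such that
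$t_k\theta\emb t_l\theta$ for every grounding substitution $\theta$. Hence
$t_l\theta\succeq t_k\theta$ for every such $\theta$ and every
$\lambda$-simplification order.
\end{thm}

\begin{proof}
As in Asada and Kobayashi's treatment of order~2 \cite{ak17}, we reduce the
substitutions to finitely many cases. Write
$Y\theta=\lambda z_1\ldots\lambda z_n.\,u_Y$ with $u_Y$ nonfunctional. The
\emph{profile} of $\theta$ is the set of pairs $(Y,i)$ with $z_i\in\fv(u_Y)$.
There are finitely many profiles.

For a profile $\varepsilon$, we translate each plain term $t$ to a term
$t^\varepsilon$ in which the unknowns are labels. Below an unknown $Y$, we
delete the $i$th argument if $(Y,i)\notin\varepsilon$. We replace each remaining
functional argument by the bare variable $x()$ of which it is the long form, and
we translate the remaining nonfunctional arguments recursively. Elsewhere, the
translation preserves the structure. By Theorem~\ref{thm:main} and the closure
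of wqos under finite intersections, there are $k<l$ with
$t_k^\varepsilon\emb t_l^\varepsilon$ for all $\varepsilon$.

It remains to prove that $s^\varepsilon\emb t^\varepsilon$ implies
$s\theta\emb t\theta$ for plain terms $s,t$, possibly with free variables, when
$\theta$ has profile $\varepsilon$. We use induction on $|t|$. The only
nontrivial case is $t=Y(\bar t)$. Since $t$ is plain, $t\theta$ is obtained from
$u_Y$ by renaming the functional $z_i$ and inserting $t_i\theta$ for the
nonfunctional $z_i$.

\Case{Rule (E1):} We have $s=Y(\bar s)$, and the retained arguments are matched
position by position. The functional ones coincide. The others satisfy
$s_i\theta\emb t_i\theta$ by the induction hypothesis. Applying (E1) and (E2)
along $u_Y$ gives $s\theta\emb t\theta$.

\Case{Rule (E3):} The term $s^\varepsilon$ is embedded in a retained argument.
This cannot be a bare functional variable $x()$, for then $s^\varepsilon=x()$,
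and $s$ would not be $\eta$-long. So $s^\varepsilon\emb t_i^\varepsilon$ for a
nonfunctional $t_i$ with $z_i\in\fv(u_Y)$. Since $t_i\theta$ is a subterm of
$t\theta$, we get $s\theta\emb t_i\theta\emb t\theta$.
\end{proof}

\section{The Scoped LPO}
\label{sec:lpo}

We return to the terms of Sect.~\ref{sec:preliminaries}, with a single sort.
The set of labels may be infinite. Let $>$ be a well-order on all heads in which
the variables form an interval $v_0<v_1<\cdots$. Its restriction to the labels
serves as the wqo in Definition~\ref{def:embedding}. For a variable $z$, define
\begin{align*}
  \tp(h(t_1,\dots,t_n)) &= (h,n) & \args_z(h(\bar t)) &= \bar t\\
  \tp(\lambda^f x.\,t) &= (f,\omega) & \args_z(\lambda^f x.\,t) &= (t\{x\mapsto z\})
\end{align*}
We compare tops lexicographically.

\begin{defi}
\label{def:slpo}
The \emph{scoped LPO} $\slpo$ is defined by recursion on $|s|+|t|$. Let $z$ be
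the least variable greater than all free variables of $s$ and $t$, and let
$\bar s=\args_z(s)$ and $\bar t=\args_z(t)$. Then $t\slpo s$ if and only if
\begin{enumerate}
\item[(L1)] $t_i\slpoeq s$ for some $i$; or
\item[(L2)] $t\slpo s_j$ for every $j$, and either $\tp(t)>\tp(s)$, or the tops
  are equal and $\bar t$ is lexicographically greater than $\bar s$ with respect
  to $\slpo$.
\end{enumerate}
\end{defi}

On ground first-order terms with fixed arities, this is the ordinary LPO.
Opening binders with fresh names is familiar from other path orders
\cite{fernandez-rubio}. Here, the fresh name is also greater than every name in
scope, which makes the order total.

\begin{lem}
\label{lem:invariant}
If $\sigma$ is strictly increasing on $\fv(s)\cup\fv(t)$, then $t\slpo s$ if and
only if $t\sigma\slpo s\sigma$. In Definition~\ref{def:slpo}, any $z$ greater
than all free variables of $s$ and $t$ may be used.
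\end{lem}

\begin{proof}
By induction on $|s|+|t|$. Let $z$ exceed the free variables of $s,t$, and let
$z'$ exceed those of $s\sigma,t\sigma$. The renaming $\sigma[z\mapsto z']$ is
strictly increasing on the free variables of all recursive comparisons. The
comparison of tops is unchanged, because the variables form an interval. So
(L1) and (L2) have the same truth values for $(s,t,z)$ as for
$(s\sigma,t\sigma,z')$. Both claims follow.
\end{proof}

In the next lemma, we also allow variables in head position to be replaced by
labels.

\begin{lem}
\label{lem:monotone}
Let $\sigma$ and $\tau$ map variables to heads, with $\tau(x)\ge\sigma(x)$ in
the well-order for all $x$. Then $t\tau\slpoeq t\sigma$. Moreover,
$\lambda x.\,t\slpo t\{x\mapsto h\}$ whenever $h$ is a variable or a label below
the variables.
\end{lem}

\begin{proof}
We prove the first claim by induction on $|t|$. Let $z$ exceed the free
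variables of $t\sigma$ and $t\tau$. We have $\tp(t\tau)\ge\tp(t\sigma)$. By the
induction hypothesis, $\args_z(t\tau)$ is componentwise at least
$\args_z(t\sigma)$. So either the terms are equal or (L2) applies, once we know
that $t\tau$ exceeds every member of $\args_z(t\sigma)$. For an application,
this follows from (L1). For $t=\lambda x.\,t'$, choose $z'>z$. The induction
hypothesis gives $t'\tau[x\mapsto z']\slpoeq t'\sigma[x\mapsto z]$, and (L1)
applies again.

For the second claim, the first gives $t\{x\mapsto z\}\slpoeq t\{x\mapsto h\}$
for every sufficiently large $z$. Now apply (L1).
\end{proof}

In particular, $t$ exceeds every member of $\args_z(t)$, for every $z$.

\begin{thm}
\label{thm:slpo}
The relation $\slpo$ is a strict total order that satisfies
\textup{(S1)--(S4)}, read without types and with the same label on both
abstractions in \textup{(S2)}. It is well founded on the terms with free
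variables in a given finite set.
\end{thm}

\begin{proof}
In each part, we open all abstractions at the top with one sufficiently large
variable, as Lemma~\ref{lem:invariant} permits. The inductions are on the total
size of the terms.

\Case{Transitivity:} Let $t\slpo s\slpo r$. If $t_i\slpoeq s$, then
$t_i\slpo r$, and (L1) applies. Otherwise, $t\slpo s$ holds by (L2). If
$s_j\slpoeq r$, we combine this with $t\slpo s_j$. Otherwise, $s\slpo r$ holds
by (L2) as well. Then $t\slpo s\slpo r_j$ gives $t\slpo r_j$ for every $j$, and
the two lexicographic comparisons compose. So (L2) applies.

\Case{Irreflexivity:} If $t\slpo t$ by (L1), then $t_i\slpoeq t\slpo t_i$. If it
holds by (L2), then $t_i\slpo t_i$ for some $i$. Both contradict the induction
hypothesis.

\Case{Totality:} Let $s\ne t$, and suppose that (L1) applies in neither
direction. By the induction hypothesis, $t\slpo s_j$ and $s\slpo t_i$ for all
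$i,j$. The tops or the argument lists differ, so (L2) applies in one direction.

\Case{Conditions (S1)--(S4):} Condition (S3) follows from (L1), and (S4) from
Lemma~\ref{lem:monotone}. For (S1) and (S2), apply (L2), with $z=x$ in the case
of (S2). Its first requirement follows from (S3), (S4), and transitivity.

\Case{Well-foundedness:} By Theorem~\ref{thm:main}, it suffices to show that
$s\emb t$ implies $t\slpoeq s$. Rules (E3) and (E4) follow from (S3) and (S4).
For (E1) and (E2), each $s_j$ is at most some $t_i$ by the induction hypothesis,
so $t\slpo s_j$. Moreover, $\tp(t)\ge\tp(s)$. If the tops are equal, the
arguments are matched position by position. Hence $s=t$ or (L2) applies.
\end{proof}

We now specialize the order to the ground terms of Bentkamp et al.\ \cite{bbh},
over an arbitrary polymorphic signature. These are $\eta$-long $\beta$-normal
forms whose symbols $\cst f\langle\bar\tau\rangle(\bar u)$ carry ground type
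arguments $\bar\tau$ and closed parameters $\bar u$. An \emph{orange context}
has its hole at a position reached through arguments and $\lambda$-bodies, but
not through parameters. Leaking indices are shifted when the hole is filled, so
that they are not captured.

Our labels are the symbols $\cst f\langle\bar\tau\rangle(\bar u)$ and the ground
types. Each $\lambda$ is labeled with the type of its variable. We compare
symbols first by a well-founded total precedence on $\cst f$, then
lexicographically by a well-order on types, and then by a well-order on
parameter lists that is \emph{fixed in advance}. As in $\lambda$LPO, a watershed
symbol $\cst{ws}$ divides the precedence: The symbols up to $\cst{ws}$ come
first, followed by the types, the variables, and the remaining symbols. A
leaking index $i$, counted from the root, is read as $v_{N-i}$ for a large $N$.
By Lemma~\ref{lem:invariant}, the choice of $N$ is immaterial.

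\begin{thm}
\label{thm:admissible}
The scoped LPO has the following properties on these terms:
\begin{enumerate}
\item It is a well-founded strict total order on ground terms without leaking
  indices.
\item It is compatible with orange contexts, and every proper orange subterm is
  smaller than the whole, in the sense of \cite[Definition~3.13]{bbh}. Here
  leaking indices are permitted.
\item If $\top<\bot$ are the two least symbols and $\bot\le\cst{ws}$, then
  $\top$ and $\bot$ are the two least terms.
\item If $\cst{diff}\le\cst{ws}$, then
  $u\slpo u\>\cst{diff}\langle\tau,\upsilon\rangle(s,t)$ for all ground terms
  $s,t,u:\tau\to\upsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
The translation is injective on terms without leaking indices, because the
labels determine all types. So the first claim follows from
Theorem~\ref{thm:slpo}.

For the second claim, name the binders above the hole by variables that increase
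from the outside in and exceed all free variables involved. The shift of indices
is invisible in this named notation. Compatibility follows from (S1) and (S2),
applied from the hole outward. The subterm property follows from (S3) and (S4).

The third claim follows from (L2). For the fourth, write $u=\lambda x.\,u'$ and
$h=\cst{diff}\langle\tau,\upsilon\rangle(s,t)$. The normal form of $u\>h$ is
$u'\{x\mapsto h\}$, so Lemma~\ref{lem:monotone} applies.
\end{proof}

\section{Examples}
\label{sec:examples}

The first two examples compare our results with what first-order encodings
provide. The last two exhibit the defects mentioned in the introduction. Rule
numbers refer to Definitions 3.2 and 3.18 of Bentkamp et al.\ \cite{bbh}.

\begin{exa}
Kruskal's theorem can be applied to $\lambda$-terms after erasing all variable
names, or after treating De Bruijn indices as labels $0<1<\cdots$. Both
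encodings embed $\lambda x.\lambda y.\,\cst e(x,y)$ in
$\lambda x.\lambda y.\,\cst e(x,x)$, although no deletion turns the second term
into the first. The relation $\emb$ does not relate these terms. They have the
same size, so only (E1) and (E2) could be used, and $y\not\emb x$.
\end{exa}

\begin{exa}
With $\cst e>\cst g$, we have
\[
  \lambda x.\lambda y.\,\cst e(y)\;\slpo\;
  \lambda x.\lambda y.\,\cst g(\cst e(x),\cst e(x)),
\]
because the inner variable is greater than the outer one. Under either encoding
above, the left-hand side is strictly embedded in the right-hand side. Hence no
first-order simplification order that contains these embeddings can make this
comparison.
\end{exa}

\begin{exa}
Let $\cst c:(\kappa\to\kappa)\to\kappa$ with $\cst c\le\cst{ws}$. In De Bruijn
notation, consider the closed term $t=\cst c\,(\lambda\,\cst c\,(\lambda\,1))$
and the orange context
$u[\;]=\cst c\,(\lambda\,\cst c\,(\lambda\,[\;]))$ of depth~2. In $\lambda$LPO,
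the subterm rules and $1\succ0$ give $t\succ0$. Shifting by 2 leaves $t$
unchanged and turns the leaking index $0$ into $2$. Rules 2b and 2d give
$2\succ t$, and therefore $u[2]\succ u[t]$. The context has reversed the
comparison, contrary to \cite[Theorem~3.24]{bbh}.

The nonground order is affected too. Its rule for applied variables derives
$\lambda\,Y\,t\succsim\lambda\,Y\,0$, but substituting $\lambda\,u[2]$ for $Y$
makes the right-hand side strictly larger. In the scoped LPO, $t$ exceeds every
variable by (S3) and (S4), and the comparison survives in every orange context.
\end{exa}

\begin{exa}
Let $\cst a:\kappa$, and let $\cst{sk}$ be a symbol of type $\kappa$ with one
parameter of type $\kappa$. Assume $\cst a>\cst{sk}$ and equal weights. Both
$\lambda$KBO and $\lambda$LPO have $\cst a\succ\cst{sk}(\cst a)$, by rules 4a
and 1b, respectively, since parameters are not subterms. Both compare parameters
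using the order that is being defined, by rules 4c and 1d. Thus
\[
  \cst a\succ\cst{sk}(\cst a)\succ\cst{sk}(\cst{sk}(\cst a))\succ\cdots,
\]
contrary to \cite[Theorems 3.11 and 3.23]{bbh}. This defect is independent of
binders. It disappears if parameters are compared by a well-order fixed in
advance, as in Sect.~\ref{sec:lpo}, because the precedence of the first-order
encoding is then well founded.
\end{exa}

\section{Conclusion}
\label{sec:conclusion}

Kruskal's theorem extends to terms with binders once deleting a binder may merge
its variable with another. Over a finite simply typed signature, the
well-foundedness of an order on the closed terms of a type can thus be
established by checking four local conditions. The theorem also justifies the
scoped LPO, which provides a ground path order for optimistic
$\lambda$-superposition.

Our results do not establish the well-foundedness of orders that contain
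$\beta$-reduction, such as the higher-order recursive path order \cite{horpo}.
Theorem~\ref{thm:nonground} does not cover unknowns with arbitrary functional
arguments, and we have not developed nonground versions of the scoped LPO. The
proof of the tree theorem uses an ultrafilter and arbitrary countable ordinals,
and it gives no bounds. It would be interesting to find a constructive proof and
to determine the maximal order type of $\emb$.

\end{document}
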